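# THE RANK-ONE VARIABLE METRIC ON CURVED CONSTRAINTS: A CYCLE OF LENGTH NINETEEN AND A THRESHOLD AT FOUR DEGREES OF FREEDOM

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Wierzbicki proposed a rank-one variable metric for successive quadratic approximations, partly because such a metric can converge to the Hessian of the Lagrangian. This paper asks whether it does so when the steps become tangent to curved constraints, and at what cost in speed. The plain symmetric rank-one formula is studied, with unit steps, the newest multipliers and exact arithmetic. The solution is assumed regular and strictly complementary. The constraint curvature and the third derivative of the Lagrangian are assumed not to vanish on the tangent space.

For two variables and one constraint, and for starting data of density one at the solution and its Hessian, the whole Hessian is recovered. The one-step orders of convergence then approach a cycle of length 19, and the R-order is 1.5438…. With one constraint and two or three degrees of freedom, the Hessian is recovered on open sets of starting data, again at less than the secant order. With four or more degrees of freedom there are open sets on which the secant order is attained and the matrices converge to a wrong limit. This behavior has density one for one constraint and at least five degrees of freedom. With three degrees of freedom or fewer, it is impossible if the constraints are curved along one of the limiting directions.

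## 1. INTRODUCTION

A quadratic approximation method needs an estimate $H_k$ of the Hessian $\hat H$ of the Lagrangian. In a nonconvex problem $\hat H$ may be indefinite. Wierzbicki [11] therefore convexifies the subproblem by an augmented Lagrangian term and uses a rank-one formula for $H_k$. His rate estimates assume bounds on $H_k-\hat H$, and it is natural to ask what the formula actually delivers.

The available theory does not settle this.

- Conn, Gould and Toint [3] prove convergence of rank-one matrices for uniformly linearly independent steps and safeguarded denominators. The first hypothesis fails when the steps become tangent to the constraints.
- Boggs and Tolle [1] describe limits of updated matrices under hypotheses on the steps.
- Khalfan, Byrd and Schnabel [7] obtain multistep rates without independence, for unconstrained problems and under assumptions on the generated matrices.
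- Boggs, Tolle and Wang [2] show that superlinear convergence involves only the tangential projection of $(H_k-\hat H)s_k$, where $s_k$ is the step.

The last result suggests an answer. Let $d$ be the number of degrees of freedom, that is, the dimension of the tangent space. One expects the normal block of $H_k$ to stay wrong and to be harmless. The order should then be that of the $d$-dimensional secant method [9], the positive root $\tau_d$ of
$$\tau^{d+1}=\tau^d+1 .$$
For systems of equations, this order is attained without independence assumptions by an update that uses derivative information [5].

A rough calculation shows why the expectation can fail. Let $e_k$ be the error. Curvature gives the step a slope of about $e_{k-1}^2/e_k$ against the tangent space. An error in the normal block enters the curvature along the step with the square of this slope, while the measurement of that curvature has an error of size $e_k$. The update therefore notices the normal block when $e_{k-1}^4\gg e_k^3$, that is, when the order exceeds $4/3$. Now
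$$\tau_3=1.380\ldots>4/3>\tau_4=1.324\ldots$$

The results for one active constraint, under the assumptions of Section 2.1, are as follows.

| $d$ | limit of $H_k$ | one-step orders | R-order | starting data |
|---|---|---|---|---|
| 1 | $\hat H$ | period 19 | $1.5438\ldots<\tau_1$ | density one |
| 2 | $\hat H$ | period 2 | $1.4427\ldots<\tau_2$ | open sets |
| 3 | $\hat H$ | not determined | at least 1.345, below $\tau_3$ | open sets |
| 4 | $\ne\hat H$ | convergent | $\tau_4$ | open sets |
| $\ge5$ | $\ne\hat H$ | convergent | $\tau_d$ | density one |

These results assume nothing about the generated steps or matrices. Irregular rates of variable metric methods are known for specially constructed functions, see [8]. The period 19 occurs for every problem with two variables and one active constraint that satisfies the assumptions.

## 2. PRELIMINARIES

### 2.1. The problem and the method

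Consider the problem of minimizing $f(x)$ subject to $g(x)\le0\in\mathbb R^m$, where $x\in\mathbb R^n$ and $f,g\in C^3$. Put $L(y,x)=f(x)+\langle y,g(x)\rangle$. Let $(\hat y,\hat x)$ be a Kuhn–Tucker pair, and discard the inactive constraints. Write
$$\hat H=L_{xx}(\hat y,\hat x),\quad C=L_{xxx}(\hat y,\hat x),\quad B=g_{xx}(\hat x),\quad T=\ker g_x(\hat x).$$
The following assumptions hold throughout.

- The matrix $g_x(\hat x)$ has rank $m\ge1$, the multipliers $\hat y$ are positive, and $d=n-m\ge1$.
- The matrix $\hat H$ is positive definite on $T$.
- Neither $B(a,a)$ nor $C(a,a,a)$ vanishes for all $a\in T$.

A nonconvex example is $f=t^3-\nu-\nu^2$, $g=\nu+t^2/2$ at the origin.

Fix $\rho$ such that $\hat H+\rho g_x^Tg_x$ is positive definite at $\hat x$. The step $s_k=x_{k+1}-x_k$ solves the subproblem of [11] with the active set identified:
$$\min_s\ f_xs+\tfrac12\langle s,H_ks\rangle+\tfrac\rho2|g+g_xs|^2\quad\text{subject to}\quad g+g_xs\le0 ,$$
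with data evaluated at $x_k$. For $(x_k,H_k)$ near $(\hat x,\hat H)$ this problem is strictly convex, and its solution is given by
$$\nabla_xL(y_{k+1},x_k)+H_ks_k=0,\qquad g+g_xs_k=0 .\tag{1}$$
Indeed, (1) gives $y_{k+1}$ close to $\hat y>0$, and the penalty term has zero gradient at $s_k$. The update is
$$H_{k+1}=H_k+\frac{(\Delta_k-H_ks_k)(\Delta_k-H_ks_k)^T}{\langle\Delta_k-H_ks_k,s_k\rangle},\qquad 
\Delta_k=\nabla_xL(y_{k+1},x_{k+1})-\nabla_xL(y_{k+1},x_k).\tag{2}$$

There are two differences from [11]. The formula is unmodified, and $\Delta_k$ uses the new multiplier, as in [10], rather than an estimate formed at the old point. The orders found below refer to (1), (2).

With $b_k=-\ln|x_k-\hat x|$, the *one-step orders* are the ratios $b_{k+1}/b_k$, and the *R-order* is $\lim b_k^{1/k}$. Bounded changes of $b_k$ do not affect their limits. A set of starting pairs $(x_0,H_0)$, with $H_0$ symmetric, has *density one* if its share of the volume of the $\varepsilon$-ball about $(\hat x,\hat H)$ tends to 1 as $\varepsilon\to0$. The signs $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to constants. The sign $\sim$ means that a ratio tends to 1.

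### 2.2. One iteration

The method is affinely invariant. Choose coordinates $x=(t,\nu)\in\mathbb R^d\times\mathbb R^m$ in which $\hat x=0$, $g_x(0)=(0,I)$, and $\hat H$ is block diagonal with first block $I$. The subscripts $T,N$ denote the two parts of a vector. Let $E_k=H_k-\hat H$, and let $\eta_k$ be its normal $m\times m$ block.

*Lemma 1. As $(x_k,E_k)\to0$,*
$$|x_{k+1}|+|y_{k+1}-\hat y|\lesssim(|E_k|+|x_k|)|x_k|,$$
$$\Delta_k-\hat Hs_k=-\tfrac12C(x_k,x_k,\cdot)+o(|x_k|^2),$$
$$t_{k+1}=(\Delta_k-H_ks_k)_T+o(|x_k|^2),\qquad \nu_{k+1}=\tfrac12B(x_k,x_k)+o(|x_k|^2).$$

*Proof.* By Taylor's formula, (1) reads
$$H_kx_{k+1}+g_x^T(y_{k+1}-\hat y)=E_kx_k-\tfrac12C(x_k,x_k,\cdot)+o(|x_k|^2),$$
$$g_xx_{k+1}=\tfrac12B(x_k,x_k)+o(|x_k|^2).$$
The matrix of this system has a bounded inverse, which gives the first estimate. The second follows by expanding $\Delta_k$. For the last two, insert $g_x=(0,I)+O(|x_k|)$ into the tangential part of the first equation and into the second equation. ∎

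For any nonzero multiple $u_k$ of $s_k$, let $z_k$ be the same multiple of $\Delta_k-\hat Hs_k$. Put $c_k=\langle u_k,z_k\rangle$. Then (2) becomes
$$E_{k+1}=E_k-\frac{v_kv_k^T}{\langle v_k,u_k\rangle},\qquad v_k=E_ku_k-z_k,\qquad E_{k+1}u_k=z_k.\tag{3}$$
In all runs considered below, eventually $|x_k|\asymp e_k:=|t_k|$. From now on put
$$b_k=-\ln e_k,\quad \mu_k=-\ln|\eta_k|,\quad \Gamma_k=e_{k-1}^2/e_k,$$
$$h_k=-\ln\Gamma_k=2b_{k-1}-b_k,\quad \ell_k=\ln(\Gamma_k^2/e_k)=3b_k-4b_{k-1}.$$

For starting data $x_0=\varepsilon\xi$, $E_0=\varepsilon G$, Lemma 1 gives $x_1=\varepsilon^2(\xi_1+o(1))$ and $E_1=\varepsilon(G_1+o(1))$, where
$$v=G\xi-\tfrac12C(\xi,\xi,\cdot),\qquad G_1=G-\frac{vv^T}{\langle v,\xi\rangle},\qquad \xi_1=\big(v_T,\tfrac12B(\xi,\xi)\big),\tag{4}$$
provided $\langle v,\xi\rangle\ne0$.

### 2.3. Cycles of directions

A *cycle* is a sequence of unit vectors $a_j\in T$ such that $\langle a_j,a_{j+1}\rangle\ne0$ and $\langle a_i,a_j\rangle=0$ for $2\le|i-j|\le d$. These are the classical Napier cycles. For $d=3$ they form Gauss's pentagramma mirificum [4,6].

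The Gram matrix of $d+1$ consecutive vectors is singular, tridiagonal and irreducible. Its kernel is thus spanned by a vector with nonzero end entries, so any $d$ consecutive vectors are independent. It follows that any $d+1$ vectors satisfying the relations extend to a cycle, uniquely up to signs. Also $a_{j+d+2}=\pm a_j$, since both are orthogonal to $a_{j+2},\dots,a_{j+d}$.

An example is generated from an orthonormal basis $i_1,\dots,i_d$ and a number $\kappa>0$ by normalizing
$$i_1,\quad i_1+\kappa i_2,\quad\dots,\quad i_{d-1}+\kappa i_d,\quad i_d.\tag{5}$$
A cycle is *admissible* if $B(a_j,a_j)\ne0$ and $C(a_j,a_j,a_j)\neq0$ for all $j$. Almost every rotation of a cycle is admissible.

## 3. RANK-ONE UPDATES ALONG NEARLY TANGENT STEPS

### 3.1. Two variables

Let $n=2$. Normalize $u_k=(1,\gamma_k)$ and put $\beta_k=(z_k)_N$. Let $\chi=C_{ttt}/2$ and $\psi=B_{tt}/2$, both nonzero. When $E_k$, $x_k$ and $\nu_k/t_k$ are small, Lemma 1 gives
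$$c_k\sim\chi t_k,\qquad \beta_k=O(t_k),\qquad\nu_{k+1}\sim\psi t_k^2 .\tag{6}$$
Consequently $\gamma_k\sim\psi t_{k-1}^2/t_k$ if the preceding step was of the same kind.

In the basis $u_{k-1},(0,1)$, the form $E_k$ has the entries $c_{k-1},\beta_{k-1},\eta_k$. With $D=\gamma_k-\gamma_{k-1}$, direct calculation gives
$$(E_ku_k)_T=c_{k-1}+\beta_{k-1}(D-\gamma_{k-1})-\eta_k\gamma_{k-1}D,$$
$$\eta_{k+1}=\frac{\eta_k(c_{k-1}-c_k+2\beta_kD)-(\beta_{k-1}-\beta_k)^2}{c_{k-1}-c_k+2\beta_{k-1}D+\eta_kD^2}.\tag{7}$$
The denominator here is that of (3).

Suppose that $\gamma_{k-1}$, $\gamma_k$, $t_k/t_{k-1}$, $t_{k-1}/\eta_k$ and $\eta_k$ are small. Then $E_k$ is small, and
$$t_{k+1}\sim t_k(\tilde c-\eta_k\gamma_{k-1}D),\qquad \eta_{k+1}=\frac{\eta_k\tilde c}{\tilde c+\eta_kD^2},\tag{8}$$
where each $\tilde c$ denotes a number $\chi t_{k-1}(1+o(1))$.

To compare the competing terms, define
$$p_k=\mu_k+h_{k-1}+\min(h_{k-1},h_k),\qquad q_k=\mu_k+2\min(h_{k-1},h_k),$$
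and distinguish four types of step:

- I: $q_k>b_{k-1}$.
- II: $h_{k-1}<h_k$ and $q_k<b_{k-1}$.
- III: $h_k<h_{k-1}$ and $q_k<b_{k-1}<p_k$.
- IV: $h_k<h_{k-1}$ and $p_k<b_{k-1}$.

Each type also includes the requirements $h_{k-1},h_k>0$ and $0<\mu_k<b_{k-1}<b_k$.

*Lemma 2. Let (6) hold at step $k-1$, with $|\gamma_{k-1}|\asymp\Gamma_{k-1}$. Suppose that the inequalities of one of the types hold at step $k$ with a sufficiently large fixed margin. Then the update is defined, the same relations hold at step $k$, and*
$$b_{k+1}=b_k+\min(b_{k-1},p_k)+O(1),\qquad \mu_{k+1}=\mu_k+\max(0,b_{k-1}-q_k)+O(1),\tag{9}$$
*with uniform constants.*

*Proof.* The common requirements give (6) and (8). In type I, $\tilde c$ dominates both sums in (8). In the other types $|D|\asymp\max(\Gamma_{k-1},\Gamma_k)$. The terms competing with $\tilde c$ then have sizes $e^{-p_k}$ and $e^{-q_k}$, so one term dominates each sum. Take logarithms. ∎

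### 3.2. Several degrees of freedom

Let $d\ge2$ and fix an admissible cycle. Put $\theta_k=t_k/e_k$, and now normalize $u_k=-s_k/e_k=(w_k,\gamma_k)$. Thus $|w_k-\theta_k|=e_{k+1}/e_k$.

At time $k$, let $o=k-d$ be the oldest index in use, and put
$$\varphi_j=u_j/\sqrt{e_j},\qquad\sigma^2=e_o+|\eta_k|\Gamma_o^2,\qquad \Pi=c_o+\langle\gamma_o,\eta_k\gamma_o\rangle .$$
The form $E_k$ will be nearly diagonal on the scaled steps. Its defect in row $j$, for $o\le j<k$, is
$$\omega_j=\Big|\langle\varphi_j,E_k\varphi_j\rangle-\frac{c_j}{e_j}\Big|+\sum_{o\le i<k,\ i\ne j}|\langle\varphi_i,E_k\varphi_j\rangle|+\frac{|(E_k\varphi_j)_N|}{\sqrt{|\eta_k|}} .$$

Consider the following hypotheses, with a small fixed $\delta_0$ and a number $\delta\le\delta_0$.

**(H1)** For $o\le j\le k$, the vector $\theta_j$ is within $\delta_0$ of $\pm a_j$. For $o\le j<k$, one has $|w_j-\theta_j|\le e_{j+1}/e_j$, $|c_j|\asymp e_j$ and $|\gamma_j|\asymp\Gamma_j$. Also $|\nu_k|\asymp e_{k-1}^2$.

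**(H2)** All $\omega_j\le\delta_0$.

**(H3)** One has $0<|\eta_k|\le\delta_0$. The numbers $e_o$, $\Gamma_o$, $e_k/|\eta_k|$ are at most $\delta^2$. So are $\Gamma_j$, $e_j/e_{j-1}$ and $|\eta_k|\Gamma_j^2/\sigma^2$ for $o<j\le k$.

**(H4)** Either (α) $|\eta_k|\Gamma_o^2\le\delta^2e_o$, or (β) $m=1$ and $|\Pi|\ge\frac12(|c_o|+|\eta_k|\gamma_o^2)$.

The constants in (H1) are fixed once, wide enough to include the values supplied by Lemma 1. Data with indices below $k$ enter only through these hypotheses. At the start of a run they may therefore be chosen artificially.

*Lemma 3. Assume (H1)–(H4), and put $\epsilon=\delta+\max\omega_j$. Then the update is defined, and:*

*a) $e_{k+1}\asymp e_k\sigma^2$. Moreover $\langle\theta_{k+1},\theta_j\rangle=O(\epsilon)$ for $o<j<k$, and $\langle\theta_{k+1},\theta_k\rangle$ has the sign of $\Pi$.*

*b) In case (α), $|\eta_{k+1}-\eta_k|\lesssim\epsilon|\eta_k|$. In case (β), $\eta_{k+1}=(1+O(\epsilon))\,\eta_kc_o/\Pi$.*

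*c) The defects at time $k+1$ are $O(\omega_j+\delta)$ for $o<j<k$, and $O(\delta)$ for $j=k$. The quantities $c_k,\gamma_k,\nu_{k+1}$ have the sizes required in (H1).*

*Proof.* The vectors $u_o,\dots,u_{k-1}$ and the normal unit vectors form a well-conditioned basis. Hence $|E_k|\lesssim e_o+|\eta_k|$, and Lemma 1 applies. It gives
$$|z_k|\lesssim e_k,\qquad c_k\sim\tfrac12e_kC(\theta_k,\theta_k,\theta_k),\qquad |\nu_{k+1}|\asymp e_k^2 .$$
Thus $|\gamma_k|\asymp\Gamma_k$, and $w_k$ is close to $\theta_k$. By Section 2.3,
$$u_k=\sum_{j=o}^{k-1}\alpha_ju_j+(0,\zeta),\qquad|\alpha_j|\lesssim1,\quad|\alpha_o|\asymp1,\quad 
\sqrt{|\eta_k|}\,|\zeta+\alpha_o\gamma_o|\lesssim\delta\sigma .\tag{10}$$

Insert this into $v=E_ku_k-z_k$, using $\sqrt{e_j}\le\delta\sigma$ for $j>o$. The result is
$$\langle v,\varphi_j\rangle=O((\omega_j+\delta)\sigma)\quad(o<j<k),$$
$$\langle v,\varphi_o\rangle=\alpha_oc_o/\sqrt{e_o}+O(\epsilon\sigma),\qquad v_N=-\alpha_o\eta_k\gamma_o+O\big(\epsilon\sigma\sqrt{|\eta_k|}\big).\tag{11}$$
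Therefore $\langle v,u_k\rangle=\alpha_o^2\Pi+O(\epsilon\sigma^2)$. By (H4), $|\Pi|\asymp\sigma^2$, so the update is defined.

Next, $\langle v_T,w_j\rangle=\langle v,u_j\rangle-\langle v_N,\gamma_j\rangle$. Up to $O(\epsilon\sigma^2)$, this equals $\alpha_o\Pi$ for $j=o$, zero for $o<j<k$, and $\alpha_o^2\Pi$ for $j=k$. Since $t_{k+1}=e_kv_T+o(e_k^2)$, part a) follows.

Let $w$ be one of $\varphi_o,\dots,\varphi_{k-1}$, or a normal vector of length $|\eta_k|^{-1/2}$. By (3) and (11), the update changes $\langle\varphi_j,Ew\rangle$ by $O(\omega_j+\delta)$ for $o<j<k$. Also
$$\langle\varphi_k,E_{k+1}w\rangle=\langle z_k,w\rangle/\sqrt{e_k}=O(\delta).$$
This proves c) whenever $|\eta_{k+1}|\asymp|\eta_k|$.

In case (α), and in case (β) with $|\eta_k|\gamma_o^2\le|c_o|$, substitute (11) into $\eta_{k+1}=\eta_k-v_Nv_N^T/\langle v,u_k\rangle$. This gives b) and $|\eta_{k+1}|\asymp|\eta_k|$.

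There remains case (β) with $|\eta_k|\gamma_o^2>|c_o|$. Here (10) gives $\zeta=-\alpha_o\gamma_o(1+O(\delta))$ and
$$(0,\zeta)/\sqrt{e_o}=-\alpha_o\varphi_o+\sum_{o<j\le k}O(\delta)\varphi_j .\tag{12}$$
By (11),
$$\langle\varphi_o,E_{k+1}\varphi_o\rangle=\frac{c_o}{e_o}\cdot\frac{\eta_k\gamma_o^2}{\Pi}+O(\epsilon),$$
which has modulus $\asymp1$. Evaluating the form $E_{k+1}$ on (12) proves b). The vector (12) is then a normal vector of length $\asymp|\eta_{k+1}|^{-1/2}$, and pairing it with the $\varphi_j$ proves c). ∎

In logarithms, Lemma 3 says
$$\mu_{k+1}=\max(\mu_k,\ell_{k-d})+O(1),\qquad b_{k+1}=b_k+b_{k-d}-(\mu_{k+1}-\mu_k)+O(1).\tag{13}$$

*Lemma 4. Let (H1), (H2) hold at time $k_0$, with sufficiently small direction errors and defects. They persist as long as (H3), (H4) hold with numbers $\delta_k$ of sufficiently small sum. If this continues forever, then $\theta_k$ approaches an admissible cycle up to signs, and $E_k-\operatorname{diag}(0,\eta_k)\to0$. As long as only case (α) occurs, $|\eta_k-\eta_{k_0}|\le|\eta_{k_0}|/2$. If it occurs forever, $\eta_k$ converges.*

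*Proof.* Each row is created with defect $O(\delta_k)$ and undergoes at most $d$ updates. Thus the numbers $\epsilon_k$ have a small sum.

By Lemma 3a), the first new direction is close to $\pm a_{k_0+1}$. Thereafter both $\theta_{k+1}$ and $\theta_{k-d-1}$ are nearly orthogonal to the uniformly independent vectors $\theta_{k-d+1},\dots,\theta_{k-1}$. Hence $\theta_{k+1}=\pm\theta_{k-d-1}$ up to errors of small sum. This preserves (H1) and gives the limiting cycle.

By (H2), $E_ku_j\to0$ for $k-d\le j<k$, and these vectors asymptotically span $T$. The assertions on $\eta_k$ follow from Lemma 3b). ∎

To verify (H3), it suffices that $\mu_k$ be large and that the following *margins* be at least $2\ln(1/\delta)$:
$$b_o,\quad b_k-\mu_k,\quad h_j\ \ (o\le j\le k),\quad b_j-b_{j-1}\ \ (o<j\le k),\tag{14}$$
together with one of the families
$$\mu_k-\ell_j\ \ (o\le j\le k),\tag{15}$$
$$h_j-h_o\ \ (o<j\le k).\tag{16}$$
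The family (15) also gives (α). For $m=1$, condition (β) holds if $|\mu_k-\ell_o|$ is large, or if $\eta_kc_o>0$.

## 4. THE RECURRENCE OF EXPONENTS IN TWO VARIABLES

Consider (9) without its $O(1)$ terms. It is positively homogeneous. After a step of type III, its future depends only on $b_{k-1}$ and $b_k$. Give such a step the number 1, and scale so that $b_0=1$ and $b_1=r$. Then $h_1=2-r$.

*Lemma 5. Let $J=[1.698,\,1.6995]$.*

*a) For $r\in J$, each of the steps $2,\dots,20$ has one of the four types, and step 20 has type III. The new ratio is*
$$\Phi(r)=\frac{b_{20}}{b_{19}}=\frac{13657-4206r}{7541-2183r},$$
*and $\Phi$ is a contraction of $J$ into its interior.*

*b) For $r=26/15$, each of the next 22 steps has one of the four types. The last of them has type III and a ratio in the interior of $J$.*

*Proof.* Successive substitution gives the following table.

| $k$ | $b_k$ | $h_k$ | $\mu_k$ | type |
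|---|---|---|---|---|
| 2 | $1+r$ | $r-1$ | $2r-3$ | II |
| 3 | $2+r$ | $r$ | $3r-4$ | II |
| 4 | $6r-4$ | $8-4r$ | $3-r$ | I |
| 5 | $7r-2$ | $5r-6$ | $3-r$ | II |
| 6 | $17-2r$ | $16r-21$ | $14r-20$ | II |
| 7 | $22r-15$ | $49-26r$ | $10-3r$ | I |
| 8 | $20r+2$ | $24r-32$ | $10-3r$ | II |
| 9 | $110-35r$ | $75r-106$ | $74r-113$ | II |
| 10 | $87r-67$ | $287-157r$ | $66-28r$ | I |
| 11 | $52r+43$ | $122r-177$ | $66-28r$ | II |
| 12 | $683-290r$ | $394r-597$ | $401r-641$ | II |
| 13 | $355r-312$ | $1678-935r$ | $397-192r$ | I |
| 14 | $65r+371$ | $645r-995$ | $397-192r$ | II |
| 15 | $4124-1997r$ | $2127r-3382$ | $2225r-3668$ | II |
| 16 | $1518r-1534$ | $9782-5512r$ | $2361-1225r$ | I |
| 17 | $2590-479r$ | $3515r-5658$ | $2361-1225r$ | IV |
| 18 | $9075-3701r$ | $2743r-3895$ | $9782-5512r$ | II |
| 19 | $7541-2183r$ | $10609-5219r$ | $13906-7509r$ | II |
| 20 | $13657-4206r$ | $1425-160r$ | $16865-9187r$ | III |

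Each type amounts to strict linear inequalities in $r$, so it is enough to check endpoints. Rows 2–15 are valid on $[22/13,\,1.6995]$, and rows 16–20 on $J$. Moreover $\Phi(J)\subset[1.699,\,1.6993]$, and $|\Phi'|=1904215/b_{19}^2<0.14$. This proves a).

For $1.7<r<1.75$, rows 2 and 3 remain valid, but step 4 has type III, with ratio $(6r-4)/(2+r)$. This sends $26/15$ to $12/7$, and $12/7$ to $22/13$.

For $r=22/13$, use rows 2–15 and multiply all entries by 13. Step 16 now has type II, because $h_{15}=2828<h_{16}=5902$ and $q_{16}=9399<b_{15}=9678$. Then $b_{17}=22853$, $h_{17}=4055$ and $\mu_{17}=4022$. Step 17 has type III, because
$$q_{17}=12132<b_{16}=13454<p_{17}=13979 .$$
Its ratio is $22853/13454=1.6986\ldots$ ∎

## 5. CONVERGENCE PROPERTIES OF THE METHOD

The assumptions of Section 2.1 remain in force.

*Theorem 1. Let $n=2$ and $m=1$. For a set of starting pairs of density one, the method (1), (2) is well defined, and:*

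*a) $x_k\to\hat x$ and $H_k\to\hat H$.*

*b) The one-step orders approach a sequence of least period 19, with values between 1.37 and 1.70.*

*c) The R-order is*
$$\left(\frac{3335+\sqrt{18739085}}2\right)^{1/19}=1.5438\ldots$$

*Theorem 2. In each of the cases a)–c), every neighborhood of $(\hat x,\hat H)$ contains a nonempty open set of starting pairs for which the method is well defined, $x_k\to\hat x$, the error directions approach an admissible cycle up to signs, and the following holds.*

*a) If $d=2$ and $m=1$, then $H_k\to\hat H$. The one-step orders tend alternately to $1.406\ldots$ and $1.480\ldots$. The R-order is $\sqrt\lambda=1.4427\ldots$, where $\lambda$ is the positive root of $\lambda^4-\lambda^3-3\lambda^2+3\lambda-3$.*

*b) If $d=3$ and $m=1$, then $H_k\to\hat H$, and $1.345\le\liminf b_k^{1/k}\le\limsup b_k^{1/k}<\tau_3$.*

*c) If $d\ge4$ and $m\ge1$, then*
$$|x_{k+1}-\hat x|\asymp|x_k-\hat x|\,|x_{k-d}-\hat x| ,\tag{17}$$
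*and the one-step orders tend to $\tau_d$. Moreover $H_k\to H_\infty$, where $\ker(H_\infty-\hat H)=T$.*

*d) If $d\ge5$ and $m=1$, the conclusions of c) hold on a set of density one.*

*Theorem 3. Let $d\le3$ and $m\ge1$. Suppose that a run of (1), (2) converges to $\hat x$ and satisfies (17), that its error directions approach a cycle $(a_j)$ up to signs, and that $H_k\to H_\infty$. Then $H_\infty-\hat H$ annihilates $T$ and all the vectors $(0,B(a_j,a_j))$. In particular, no run with $d\le3$ behaves as in Theorem 2c).*

Two comments precede the proofs. First, if $n=2$ and the constraint is linear, the method reduces to the secant method, of order $1.618\ldots$. By Theorem 1, any nonzero curvature typically lowers the order, and always to the same value. Second, inequality (69a) of [11] would give an order of at least $1.618\ldots$ for $n=2$. It therefore fails on typical runs of the update (2).

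*Proof of Theorem 1.* Start from $x_0=\varepsilon\xi$, $E_0=\varepsilon G$. By dominated convergence, it is enough to prove the assertions for almost every $(\xi,G)$ and all sufficiently small $\varepsilon$.

With $\xi_1,G_1$ from (4), write $\xi_1=\bar t\,\bar u$, where $\bar u=(1,\bar\gamma)$. Put
$$\bar c=\tfrac12\bar t\,C(\bar u,\bar u,\bar u),\qquad P=(G_1\xi_1)_T,\qquad R=\frac{\bar\gamma^2\det G_1}{\langle\bar u,G_1\bar u\rangle},$$
$$Q_1=1+\frac{\bar c\,\psi^2R}{\bar\gamma^2\chi^3P},\qquad Q_2=1+\frac{\chi P}{R^3}.$$

These rational functions of $(\xi,G)$ are defined and nonzero almost everywh. To see this, choose $\xi$ with $\xi_N$, $B(\xi,\xi)$ and $C(\xi,\xi,\xi)$ nonzero. Next choose $v$ so that $\langle v,\xi\rangle$, $\bar t$ and $\bar c$ are nonzero and $\xi_1$ is not parallel to $\xi$. Add $K\xi^\perp(\xi^\perp)^T$ to $G$. This adds the same matrix to $G_1$ and leaves $\xi_1$ unchanged. As $K\to\infty$, one has $|P|\to\infty$. The number $R$ has a finite nonzero limit, because $\langle\xi,G_1\xi\rangle=\frac12C(\xi,\xi,\xi)\ne0$. Hence $Q_1\to1$ and $|Q_2|\to\infty$, so none of the functions vanishes identically.

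Lemma 1 and (3) give
$$c_1\sim\varepsilon^2\bar c,\qquad t_2\sim\varepsilon^3P,\qquad \eta_2\sim\varepsilon R/\bar\gamma^2,\qquad\gamma_2=O(\varepsilon).$$
Apply (7) at $k=2$, and then (8) at $k=3,4,5,6$:
$$\begin{aligned}
t_3&\sim\varepsilon^4PR,&\eta_3&\sim\varepsilon^2\bar c/\bar\gamma^2,\\
t_4&\sim\chi t_2t_3,&\eta_4&\sim\eta_3,\\
t_5&\sim\chi t_3t_4,&\eta_5&\sim\eta_4/Q_1,\\
t_6&\sim t_5\eta_5\gamma_4^2,&\eta_6&\sim\chi t_4/\gamma_4^2,\\
t_7&\sim\chi Q_2t_5t_6,\qquad&\eta_7&\sim\eta_6/Q_2 .
\end{aligned}$$
Here $|\gamma_3|\asymp\varepsilon^2$, $\gamma_4\sim\psi t_3/(\chi t_2)$, $\gamma_5\sim\psi t_2$ and $|\gamma_6|\asymp\varepsilon^7$. With $M=\ln(1/\varepsilon)$, it follows that
$$(b_5,b_6,b_7,\mu_7)=M(11,15,26,5)+O(1).$$

Step 7 has type III, with ratio $26/15+O(1/M)$. By Lemmas 2 and 5b), for large $M$ the run reaches a step of type III whose ratio $r=b_k/b_{k-1}$ lies in $J$. The number $A=b_{k-1}$ is then as large as desired.

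In the next 19 steps, all margins are at least a fixed multiple of $A$, uniformly for $r\in J$. The accumulated error in (9) is $O(1)$, also uniformly. The block therefore ends in a step of type III with
$$r'=\Phi(r)+O(1/A),\qquad A'=(7541-2183r)A+O(1).$$
This can be repeated indefinitely. The ratios converge to the fixed point $r^*=1.69906\ldots$ of $\Phi$, and
$$A'/A\to7541-2183r^*=\tfrac12\big(3335+\sqrt{18739085}\big).$$

This proves c). Substituting $r^*$ into the table gives b). The limiting ratios are not constant, and 19 is prime, so the period is least. Finally $\mu_k\to\infty$, so that $c_{k-1}$, $\beta_{k-1}$ and $\eta_k$ all tend to zero. This proves a). ∎

*Proof of Theorem 2.* For a)–c), prescribe numbers $b_j$ for $j\le0$ and a number $\mu_0$, as specified below. Choose the artificial past $w_j=\theta_j=a_j$, $|\gamma_j|=\Gamma_j$, $c_j=e_j$. Take $t_0=e_0a_0$ and $|\nu_0|=e_{-1}^2$. Define $E_0$ by $\eta_0=e^{-\mu_0}I$ and $\omega_j=0$.

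The initial hypotheses of Lemma 4 hold on a neighborhood of this starting pair. It remains to check, by induction along (13), that (H4) holds, that $\mu_k$ stays large, and that the margins are at least a large parameter $M$ times a fixed, geometrically growing sequence.

*Part a).* The quartic has a root $\lambda=2.081\ldots$ and a root in $(-1.9,-1.8)$. The sum and product of the roots show that the other two are complex, of modulus less than 1. Define
$$b^*_{2i}=\lambda^i,\qquad b^*_{2i+1}=\lambda^{i+2}/(\lambda+1),\qquad\mu^*_{2i+3}=\mu^*_{2i+4}=\ell^*_{2i}.$$
To two decimals, $(\ell^*_0,\ell^*_1,\ell^*_2)=(0.30,0.22,0.62)$ and $(h^*_0,h^*_1,h^*_2)=(0.35,0.59,0.73)$. These sequences solve (13) exactly. The maximum is attained strictly, by $\ell_{k-2}$ for even $k$ and by $\mu_k$ for odd $k$. The margins (14), (16) are positive.

Start from $M$ times these sequences. While the alternation persists, $Y_i=b_{2i+1}$ satisfies
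$$Y_{i+1}=Y_i+3Y_{i-1}-3Y_{i-2}+3Y_{i-3}+O(1),\qquad b_{2i+4}=Y_{i+1}+Y_i+O(1).$$
Since $\lambda$ is the dominant root, $b_k=Mb_k^*+O(\lambda^{k/2})$ uniformly in $M$, and similarly for $\mu_k$. For large $M$, the alternation, the margins and (β) therefore persist. The sequence $Y_i/\lambda^i$ has a positive limit and $\mu_k\to\infty$, which proves a).

*Part b).* The two terms in the maximum (13) may now be close, so cancellation will be excluded by signs. In (5), choose the basis so that $B(i_j,i_j)\ne0$ and $C(i_j,i_j,i_j)>0$, and take $\kappa$ small. The fifth vector of the cycle is proportional to $\kappa^2i_1-\kappa i_2+i_3$. The cubic form is positive on all five vectors, and all cyclically consecutive scalar products are positive. By Lemma 3, the numbers $c_k$, $\eta_k$, $\Pi$ remain positive and $\theta_k$ remains near $+a_k$. Thus (β) always holds.

Start from the exact solution $b_j=M\tilde\tau^j$, $\mu_j=\ell_{j-4}$ of (13), for $j\le0$. Here $\tilde\tau\in(1.37,1.38)$ is a root of $t^6-t^5+2t^2-7t+4$. Put $Z_j=b_j+\mu_j$, so that $Z_{j+1}=Z_j+b_{j-3}+O(1)$. The induction hypothesis, for $j\le k$, is
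$$1.345\le Z_j/Z_{j-1}\le1.405,\qquad0\le\mu_j\le0.06Z_j .\tag{18}$$
Terms $O(1)$ are omitted below, since the final inequalities have slack.

First consider the margins. By (18), $b_j\le1.5b_{j-1}$. Also $b_{j-3}=Z_{j+1}-Z_j\ge0.256Z_{j+1}$, so (13) gives
$$0.76b_{j-3}\le b_{j+1}-b_j\le b_{j-3}\qquad(j<k).$$
Hence $h_j-h_{j-1}\ge1.52b_{j-5}-b_{j-4}\ge0.02b_{j-5}$. This supplies (14) and (16).

Since $0.94\cdot1.345^{20}>1.34^{20}$, any 20 consecutive indices include one with $b_i\ge1.34b_{i-1}$. At that index $\ell_i\ge0.02b_{i-1}$. Consequently $\mu_k\ge cZ_k$ for a fixed $c>0$.

To continue (18), note that
$$Z_k/Z_{k-3}=1+(b_{k-4}+b_{k-5}+b_{k-6})/Z_{k-3}\in[2.48,\,2.71].$$
Thus $Z_{k+1}/Z_k\in[1.346,\,1.404]$ and $Z_{k+1}\ge3.42Z_{k-3}$. As $\mu_{k-3}\ge\mu_{k-4}$,
$$\ell_{k-3}\le3Z_{k-3}-3.94Z_{k-4}\le0.196Z_{k-3}\le0.058Z_{k+1}.$$
Also $\mu_k\le0.045Z_{k+1}$. This proves (18) for $k+1$.

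It follows that $\mu_k\to\infty$ and $\liminf b_k^{1/k}\ge1.345$. The strict upper bound follows from $Z_{k+1}\le Z_k+(1-c)Z_{k-3}+O(1)$.

*Part c).* Take $\mu_0$ large and then $b_j=M\tau_d^j$, with $M$ much larger than $\mu_0$. While (α) holds, Lemma 4 keeps $\mu_k-\mu_0$ bounded, and
$$b_{k+1}=b_k+b_{k-d}+O(1).\tag{19}$$
Hence $b_k=(M+O(1))\tau_d^k$. Because $\tau_d<4/3$, one has $-\ell_j\gtrsim M\tau_d^j$. The margins (14), (15) therefore persist.

By Lemma 4, $E_k\to\operatorname{diag}(0,\eta_\infty)$, where $|\eta_\infty-e^{-\mu_0}I|\le e^{-\mu_0}/2$. So $\eta_\infty$ is nonsingular. Relation (19) is (17). By the Perron–Frobenius theorem, $\tau_d$ is a simple and strictly dominant root of its characteristic polynomial, whence $b_{k+1}/b_k\to\tau_d$.

*Part d).* Start again from $(\varepsilon\xi,\varepsilon G)$. For $i=1,\dots,d+1$, continue (4) by
$$\xi_{i+1}=((G_i\xi_i)_T,0),\qquad G_{i+1}=G_i-\frac{G_i\xi_i\xi_i^TG_i}{\langle\xi_i,G_i\xi_i\rangle}.$$
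If the denominators are nonzero, then $G_i\xi_j=0$ for $j<i$. The vectors $\xi_2,\dots,\xi_{d+2}$ therefore generate a cycle. Require in addition that this cycle be admissible, and that $(\xi_1)_T$, $(\xi_1)_N$, $B(\xi_1,\xi_1)$ and $C(\xi_1,\xi_1,\xi_1)$ be nonzero. These requirements say that finitely many rational functions of $(\xi_1,G_1)$ do not vanish. They are invariant under scaling of $\xi_1$.

They can be met. Choose a suitable $\xi_1$ and an admissible cycle, and put $G_1=\sum_{i=1}^{d+1}\pi_i\pi_i^T$, where $(\pi_i)_T=a_{i+1}$. Choose the normal parts so that $\langle\pi_i,\xi_1\rangle$ vanishes exactly for $i\ge2$. Then $G_i\xi_i$ is a nonzero multiple of $\pi_i$, and $\langle\pi_i,\xi_i\rangle\neq0$.

They also hold for almost every $(\xi,G)$, because (4) produces an open set of pairs $(\xi_1,G_1)$ up to scaling of $\xi_1$. Indeed, any $v$ with $\langle v,\xi\rangle\ne0$ and any symmetric $G_1$ with $G_1\xi=\frac12C(\xi,\xi,\cdot)$ arise from some $G$. Choose $\xi$ with $B(\xi,\xi)$ and $C(\xi,\xi,\xi)$ nonzero, and such a $G_1$ with $G_1-C(\xi,\cdot,\cdot)$ nonsingular. By the implicit function theorem, every nearby $G_1$ arises from a nearby $\xi$, while $v_T$ remains free.

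For such $(\xi,G)$, Lemma 1 gives $x_i=\varepsilon^{i+1}(\xi_i+o(1))$ and $E_i=\varepsilon(G_i+o(1))$ for $1\le i\le d+2$. For $1\le i\le d+1$, one has $|v_i|\asymp|\langle v_i,u_i\rangle|\asymp\varepsilon$. Induction in (3), as in [3], yields
$$|E_iu_j|\lesssim e_j,\qquad\langle u_j,E_iu_j\rangle=c_j+O(e_j^2/\varepsilon)\qquad(1\le j<i\le d+2).$$
So $E_{d+2}$ has the matrix $\operatorname{diag}(c_j/e_j)+o(1)$ in the basis $\varphi_1,\dots,\varphi_{d+1}$.

The normal unit vector is a bounded combination of $u_1,\dots,u_{d+1}$, with first coefficient bounded away from zero. Hence $|\eta_{d+2}|\asymp\varepsilon^2$, and (H1), (H2) hold at time $d+2$ with errors $o(1)$.

Put $M=\ln(1/\varepsilon)$. While (α) holds, $\mu_k=2M+O(1)$ and $b_k=Mb_k^*+O(\tau_d^k)$. Here $b_j^*=j+1$ for $1\le j\le d+2$, and $b^*_{k+1}=b^*_k+b^*_{k-d}$ afterwards. Then
$$\ell_j^*=3-j\ \ (2\le j\le d+2),\qquad\ell^*_{d+3}=6-d,\qquad\ell^*_{k+1}=\ell^*_k+\ell^*_{k-d}\ \ (k\ge d+3).$$
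For $d\ge5$, this gives $\ell_j^*\le1$ for $j\le d+5$, and $\ell_j^*\le-2$ for $d+6\le j\le2d+6$. Therefore $2-\ell_j^*\gtrsim\tau_d^j$ for all $j\geq 2$. The margins (14), (15) persist, and the proof ends as in c). ∎

*Proof of Theorem 3.* Since $E_k$ is bounded and $|x_{k+1}|=o(|x_k|)$, the equations in the proof of Lemma 1 give $y_{k+1}-\hat y=O(e_k)$. In the normalization of Section 3.2, they also give
$$|z_k|\lesssim e_k,\qquad t_{k+1}=e_k(v_k)_T+O(e_k^2),\qquad\gamma_k=\Gamma_k\big(\tfrac12B(\theta_{k-1},\theta_{k-1})+o(1)\big).$$
From $E_{k+1}u_k=z_k\to0$, the limit annihilates $T$. By (17), $b_{k+1}/b_k\to\tau_d\in(4/3,2)$. Hence $\sqrt{e_k}=o(\Gamma_k)$ and $\Gamma_{k+1}=o(\Gamma_k)$.

Put $P_k=|\langle v_k,u_k\rangle|^{1/2}$. Since the updates tend to zero, $|v_k|=o(P_k)$. Also $|(v_k)_T|\asymp e_{k-d}$. It follows that $P_k^2\lesssim e_{k-d}+P_k\Gamma_k$, and so
$$P_k\lesssim\sqrt{e_{k-d}}+\Gamma_k=o(\Gamma_{k-d}).$$

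The main point is that
$$|E_ku_j|=o(\Gamma_{k-d})\qquad(k-d\le j\le k).\tag{20}$$
For $j=k$ and $j=k-1$ this follows from the estimates just obtained, which settles $d=1$.

For $d=2,3$, one has $2/\tau_d-1>\tau_d^{-d}/2$, and thus $\Gamma_k=o(\sqrt{e_{k-d}})$. Consecutive vectors of a cycle are not orthogonal. Hence $P_l^2\asymp e_{l-d}$, and $|\langle v_l,u_i\rangle|\lesssim P_l^2$ for $i\ge l$. By (3), for $j<i\le j+d$,
$$|\langle v_i,u_j\rangle|\lesssim e_j+\sum_{j<l<i}|\langle v_l,u_j\rangle| .$$
By induction these products are $O(e_j)$. Each of the corresponding updates therefore changes $Eu_j$ by $o(e_j/P_i)=o(\sqrt{e_j})$. This proves (20).

Finally, expand $u_k=\sum_{j=o}^{k-1}\alpha_ju_j+(0,\zeta)$, with $o=k-d$. The coefficients are bounded, $|\alpha_o|\asymp1$, and
$$\zeta=-\alpha_o\Gamma_o\big(\tfrac12B(\theta_{o-1},\theta_{o-1})+o(1)\big).$$
By (20), $E_k(0,\zeta)=o(\Gamma_o)$. Divide by $\Gamma_o$ and pass to the limit along each residue class modulo $d+2$. ∎

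## 6. CONCLUSIONS

Steps that become tangent to the constraints can still determine the whole Hessian of the Lagrangian, because the rank-one formula reads the normal block from their vanishing slopes. In the runs found here this lowers the order below the secant order. It happens when the secant order exceeds $4/3$, that is, for at most three degrees of freedom.

The results are asymptotic and assume exact arithmetic. One period of the cycle in Theorem 1 multiplies the number of correct digits by about 3832, so the cycle cannot be seen in ordinary precision.

Density one has been proved only for one constraint with $d=1$ or $d\ge5$. The exact order for $d=3$ remains open. So do the behavior with several constraints when $d\le3$, the effect of weakly active constraints, and the orders produced by the older multiplier estimate of [11].
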